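\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\title{Posterior limits for the spectrum of a high-dimensional covariance under the shrinkage inverse-Wishart prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shrinkage inverse-Wishart (SIW) prior was designed to keep the posterior of a covariance matrix from spreading its eigenvalues apart. Whether it recovers them when the dimension $p$ exceeds the sample size $n$ has been an open question. The available theory concerns finitely many spiked eigenvalues and a modified prior with diverging hyperparameters.

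In this paper, we find the posterior limit of the whole spectrum under the unmodified prior. If $p^{1-1/m}\ll n\ll p^{1-1/(m+1)}$, the posterior learns exactly $m$ moments of the true spectral distribution, and it uses the last of them only as an upper bound. It concentrates at the Kullback--Leibler projection of the inverse-gamma law onto these constraints, and it satisfies a large deviation principle with an explicit rate.

In particular, the posterior is consistent for every bounded bulk spectrum if and only if $\log n/\log p\to1$, and it contracts at the rate $\log(2p/n)/\log p$. For a bulk with $r$ distinct values, it is consistent if and only if $n\gg p^{1-1/(2r)}$.

Finally, when $p$ is polynomially larger than $n^2$ and the noise variance exceeds its prior mean, the posterior produces at least $n/2$ spurious eigenvalues of size $p/n^2$ or more, even for white noise.
\end{abstract}

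\section{Introduction}

Let $X_1,\ldots,X_n$ be independent $N(0,\Sigma_0)$ vectors in $\mathbb R^p$. The eigenvalues of $\Sigma_0$ describe how the variance is divided among the principal components. When $p$ is comparable to $n$ or larger, the sample eigenvalues are far more dispersed than the true ones.

In the frequentist literature, El Karoui (2008), Bai et al.\ (2010) and Ledoit and Wolf (2015) estimated the population spectrum for bounded $p/n$. Kong and Valiant (2017) showed that the $j$-th moment of a bounded spectrum can be estimated from $n\gg p^{1-2/j}$ observations, and deduced that the spectrum can be estimated with $n=o(p)$. Wang and Fan (2017) corrected the bias of spiked eigenvalues when $p/n\to\infty$.

In the Bayesian literature, inverse-Wishart priors and several of their scale mixtures fail in this setting (Sarkar et al., 2023; Lee et al., 2024). Their densities contain a Vandermonde factor that pushes the eigenvalues apart. The reference prior of Yang and Berger (1994) and the shrinkage inverse-Wishart (SIW) prior of Berger et al.\ (2020) remove this factor. Yekutieli et al.\ (2026) developed a hierarchical Bayes approach to the same problem.

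The closest work to ours is Kim et al.\ (2025), who drew attention to the lack of asymptotic theory for the SIW prior. They introduced a generalized SIW prior and obtained rates for $k$ spiked eigenvalues and eigenvectors when $p/n\to\infty$; see also Kim and Lee (2026) on factor models. Their rates require $k$ to be known and the shape parameters of the other $p-k$ eigenvalues to grow faster than $n^{3/2}p$. They therefore leave open what the SIW prior itself does, and whether it recovers the spectrum.

In this paper, we answer this question for fixed hyperparameters and an arbitrary bounded bulk spectrum. The answer is governed by the ratios
\begin{equation}\label{eq:iota}
\iota_j=\frac{n^j}{p^{j-1}},\qquad j=1,2,\ldots
\end{equation}
The data control the $j$-th spectral moment when $\iota_j\to\infty$, and the prior controls it when $\iota_j\to0$. The posterior thus has infinitely many phase transitions, at $p\asymp n^2,n^{3/2},n^{4/3},\ldots$. We identify its limit in each phase and give necessary and sufficient conditions for consistency. The results justify the SIW prior for $p=n^{1+o(1)}$. For polynomially larger $p$, it learns at most half of the moments that can be estimated.

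The proofs use tests and prior mass, as in Schwartz (1965), but the two bounds must match at the exponential scale $p$. The main step is to show that, after the eigenvectors are integrated out, the likelihood is flat at this scale among spectra that share $m$ moments. The limit is then an instance of Gibbs conditioning (Csisz\'ar, 1984). The escape of a top moment to infinity is known for conditioned product measures (Chatterjee, 2017; Nam, 2020). A different sequence of thresholds, for approximating white Wishart matrices, was found by Ch\'etelat and Wells (2019).

Section \ref{sec:prior} describes the prior and the limiting distributions. Section \ref{sec:main} states the results, Section \ref{sec:ex} works out examples, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Shrinkage inverse-Wishart prior and its posterior}\label{sec:prior}

\subsection{Notation}
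We write $a_n\ll b_n$ if $a_n/b_n\to0$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $p$. For a matrix $A$, $\sigma_j(A)$ is the $j$-th largest singular value, and $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms. The empirical distribution of the eigenvalues of $\Sigma$ is $F_\Sigma$, and $\mu_j(F)=\int x^j\,dF$. The Kullback--Leibler divergence is $\KL$, and $W_2$ is the quadratic Wasserstein distance. Probability measures on $[0,\infty)$ carry the metric
\[
d(F,\tilde F)=\sup\Big\{\int f\,d(F-\tilde F):\ |f|\le1,\ f\text{ is $1$-Lipschitz}\Big\},
\]
which metrizes weak convergence.

\subsection{Shrinkage inverse-Wishart prior}
The SIW prior with scale matrix $hI_p$ has density proportional to
\[
\frac{\exp\{-h\tr(\Sigma^{-1})/2\}}{|\Sigma|^a\prod_{i<j}|\lambda_i-\lambda_j|},
\]
where $\lambda_1,\ldots,\lambda_p$ are the eigenvalues of $\Sigma$. Equivalently, $\Sigma=U\Lambda U^T$, where $U$ is Haar distributed and, independently, the unordered diagonal entries of $\Lambda$ are i.i.d.\ from the inverse-gamma law
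\[
\gamma(dx)\propto x^{-a}e^{-h/(2x)}\,dx .
\]
We denote this prior by $\Pi$.

Let $X$ be the $n\times p$ data matrix and $G=XX^T$. Let $P_\Lambda$ be the law of $X$ given $\Lambda$, with $U$ integrated out. Its density $f_\Lambda$ depends on $X$ only through $G$. Write $P_0$ and $f_0$ for these objects at the true eigenvalues. The law of $G$ is the same under $\Sigma_0$ and under $P_0$, so we may assume $X\sim P_0$. The posterior of the eigenvalues is
\[
\Pi(\Lambda\in A\mid X)=\frac{L(A)}{L},\qquad L(A)=\int_A\frac{f_\Lambda(X)}{f_0(X)}\,\Pi(d\Lambda),
\]
where $L$ is the same integral over all $\Lambda$.

\subsection{Moment constraints}
Let $F_0$ be a probability measure on an interval $[c_0,C_0]\subset(0,\infty)$. For $m\ge1$, define
\[
\cM_m=\{F:\ \mu_j(F)=\mu_j(F_0)\text{ for }j<m,\quad \mu_m(F)\le\mu_m(F_0)\}.
\]
This set is convex. It is also compact, because a bound on $\mu_m$ makes the lower powers uniformly integrable.

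\begin{lemma}\label{lem:moment}
If $F_0$ has at most $m/2$ support points, then $\cM_m=\{F_0\}$. Otherwise, some bounded probability density on $[c_0/2,2C_0]$ has the same first $m$ moments as $F_0$. In that case $\KL(\cdot\|\gamma)$ has a finite minimum on $\cM_m$, attained at a unique $F_m^*$, and for some real $\theta_1,\ldots,\theta_m$,
\begin{equation}\label{eq:limit}
F_m^*(dx)\propto x^{-a}\exp\Big(-\frac h{2x}+\sum_{j=1}^m\theta_jx^j\Big)dx .
\end{equation}
\end{lemma}

\section{Main Results}\label{sec:main}
Let $\lambda_{0,1}\ge\cdots\ge\lambda_{0,p}$ be the eigenvalues of $\Sigma_0$. We use the following conditions.
\begin{itemize}
\item[A1.] $n\to\infty$ and $p\ge n$.
\item[A2.] For a fixed $k\ge0$ and constants $0<c_0<1<C_0$, we have $c_0\le\lambda_{0,i}\le C_0$ for $i>k$, and $\lambda_{0,1}\le p^{C_0}$.
\item[A3.] $F_{\Sigma_0}$ converges weakly to $F_0$.
\item[A4.] The hyperparameters $a>1$ and $h>0$ are fixed.
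\end{itemize}
Condition A2 allows $k$ spikes of any polynomial size, with no eigengap. The prior does not use $k$.

We first explain the role of \eqref{eq:iota}. The data carry information of order $p\iota_j$ about the $j$-th moment. Shifting a moment of $p$ independent eigenvalues costs order $p$ in log prior probability. So $\iota_j$ compares the likelihood with the prior. The next two lemmas bound the information from above and from below.

\begin{lemma}\label{lem:KL}
Fix $M\ge1$ and $m\ge1$. If $n$ and $p/n$ are large enough, then for all $\Lambda$ and $\tilde\Lambda$ with eigenvalues in $[1/M,M]$,
\[
\KL(P_\Lambda\|P_{\tilde\Lambda})\le Cp\Big[\sum_{j=1}^m\iota_j\{\mu_j(F_\Lambda)-\mu_j(F_{\tilde\Lambda})\}^2+\iota_{m+1}\Big]+Cn\log n .
\]
\end{lemma}

\begin{lemma}\label{lem:test}
Assume A1--A3, $n/p\to0$ and $\iota_m\to\infty$. For each open set $\cN\supset\cM_m$, there are events $T_n$ such that $P_0(T_n)\to1$ and, for large $n$,
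\[
\sup_{\Lambda:\,F_\Lambda\notin\cN}P_\Lambda(T_n)\le e^{-cp\iota_m}.
\]
\end{lemma}

Lemma \ref{lem:test} places no bound on $\Lambda$, which matters because $\gamma$ has a polynomial tail. The lemmas enter through two standard relations. By Fubini's theorem,
\begin{equation}\label{eq:upper}
\E_0[1_TL(A)]=\int_AP_\Lambda(T)\,\Pi(d\Lambda)
\end{equation}
for any event $T$. If $Q$ is a probability measure on $A$, then with probability at least $1-\alpha$,
\begin{equation}\label{eq:lower}
\log L(A)\ge-\KL(Q\|\Pi)-\frac1\alpha\Big\{1+\int\KL(P_0\|P_\Lambda)\,Q(d\Lambda)\Big\}.
\end{equation}
This follows from the inequalities of Jensen and Markov, since $\E_0[\log(f_0/f_\Lambda)]_+\le1+\KL(P_0\|P_\Lambda)$.

\begin{theorem}\label{thm:limit}
Assume A1--A4, $\iota_m\to\infty$ and $\iota_{m+1}\to0$. Suppose that $F_0$ has more than $m/2$ support points. Then, for every $\epsilon>0$,
\[
\Pi\big(d(F_\Sigma,F_m^*)>\epsilon\mid X\big)\to0\quad\text{in probability}.
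\]
Moreover, put $J(F)=\KL(F\|\gamma)-\KL(F_m^*\|\gamma)$ on $\cM_m$ and $J(F)=\infty$ elsewhere. For every open set $O$ and $t>\inf_OJ$, and every closed set $A$ and $s<\inf_AJ$, with probability tending to one,
\[
\Pi(F_\Sigma\in O\mid X)\ge e^{-tp}\qquad\text{and}\qquad\Pi(F_\Sigma\in A\mid X)\le e^{-sp}.
\]
\end{theorem}

The limit and the rate function depend on the truth only through its first $m$ moments. Yet $\iota_m\to\infty$ means that $n\gg p^{1-2/(2m)}$, so for $k=0$ the first $2m$ moments can be estimated consistently (Kong and Valiant, 2017).

As $m$ grows, the constraints determine the spectrum more and more precisely. The next theorem quantifies this, and it also covers bounded $p/n$.

\begin{theorem}\label{thm:rate}
Under A1, A2 and A4, there is a constant $C$ such that
\[
\Pi\Big(d(F_\Sigma,F_{\Sigma_0})>C\,\frac{\log(2p/n)}{\log p}\ \Big|\ X\Big)\to0\quad\text{in probability}.
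\]
\end{theorem}

In the setting of Theorem \ref{thm:limit} this rate is of order $1/m$, and the posterior does no better in the worst case. To see this, let $\Theta$ be uniform on the even, or on the odd, multiples of $\pi/(m+1)$ modulo $2\pi$. Map $\cos\Theta$ affinely onto $[c_0,C_0]$. The two resulting laws share $m$ moments, and hence share $F_m^*$, but their distance is at least $c/m$.

We call the posterior \emph{consistent} if $\Pi(d(F_\Sigma,F_0)>\epsilon\mid X)\to0$ in probability for every $\epsilon>0$.

\begin{theorem}\label{thm:iff}
Assume A1--A4 and $n/p\to0$.
\begin{itemize}
\item[(i)] If $F_0$ has exactly $r<\infty$ support points, the posterior is consistent if and only if $\iota_{2r}\to\infty$.
\item[(ii)] The posterior is consistent for every $\Sigma_0$ satisfying A2 and A3 if and only if $\log n/\log p\to1$.
\end{itemize}
\end{theorem}

The $m$-th constraint is an inequality because a vanishing fraction of large eigenvalues can supply any missing part of the $m$-th moment at prior cost $e^{-o(p)}$. For $m=1$, we show that these eigenvalues do appear.

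\begin{theorem}\label{thm:spurious}
Assume A1--A4, $\log p=o(n)$, and $p\ge n^{2+\epsilon}$ for some $\epsilon>0$. Suppose that $a>2$ and that the prior mean $\mu_1(\gamma)=h/(2a-4)$ is less than $\mu_1(F_0)$. Then, for some $c>0$,
\[
\Pi\big(\Sigma\text{ has at least }n/2\text{ eigenvalues larger than }cp/n^2\mid X\big)\to1\quad\text{in probability}.
\]
\end{theorem}

\section{Examples}\label{sec:ex}
We take $a=h=4$, the values used for the SIW prior in the simulations of Kim et al.\ (2025). The prior mean is then $1$.

\subsection{Case 1: white noise}
Let $\lambda_{0,i}=\sigma^2$ for $i>k$, with $n/p\to0$. The posterior is consistent exactly when $p\ll n^2$. Suppose instead that $p\gg n^2$. If $\sigma^2<1$, the limit $F_1^*$ is a generalized inverse Gaussian law with mean $\sigma^2$. If $\sigma^2\ge1$, then $F_1^*=\gamma$. The posterior spectrum then converges to the prior one, whatever the value of $\sigma^2$, although $\sigma^2$ is easy to estimate.

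For $\sigma^2>1$, Theorem \ref{thm:spurious} locates the missing variance. A spike much larger than $\sqrt{p/n}$ separates from the other sample eigenvalues. When $p\gg n^3$ and $\log p=o(n)$, the posterior reports at least $n/2$ spikes above this level, even if $k=0$.

\subsection{Case 2: two bulk levels}
Let $F_0$ have two atoms. The limit is $F_1^*$ for $p\gg n^2$, it is $F_2^*$ for $n^{3/2}\ll p\ll n^2$, and it is $F_3^*$ for $n^{4/3}\ll p\ll n^{3/2}$. All three have densities. The two levels are recovered only when $p\ll n^{4/3}$. For comparison, three moments determine a two-point law, and for $k=0$ they can be estimated whenever $p\ll n^3$.

\section{Conclusion}\label{sec:conc}
We showed that the SIW posterior matches a definite number of spectral moments and fills in the rest of the spectrum from the prior. This gives exact conditions for consistency. The proofs of Theorems \ref{thm:limit}--\ref{thm:iff} use only that $\gamma$ has a continuous positive density whose logarithm is $O(\log x)$ at infinity. The thresholds therefore come from the prior independence of the eigenvalues, and no fixed choice of $a$ and $h$ moves them.

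We have not identified the limit at the critical sample sizes, where some $\iota_j$ tends to a positive constant. That case and the extension to non-Gaussian data remain open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bai, Z., Chen, J. and Yao, J. (2010). On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. \emph{Aust. N. Z. J. Stat.} 52, 423--437.

Berger, J. O., Sun, D. and Song, C. (2020). Bayesian analysis of the covariance matrix of a multivariate normal distribution with a new class of priors. \emph{Ann. Statist.} 48, 2381--2403.

Chatterjee, S. (2017). A note about the uniform distribution on the intersection of a simplex and a sphere. \emph{J. Topol. Anal.} 9, 717--738.

Ch\'etelat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.} 47, 2639--2670.

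Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12, 768--793.

Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. \emph{Ann. Statist.} 36, 2757--2790.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 265--289.

Haagerup, U. and Thorbj{\o}rnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. Math.} 162, 711--775.

Kim, S. and Lee, J. (2026). Bayesian estimation of the eigenstructure in high-dimensional approximate factor models. arXiv:2606.24652.

Kim, S., Lee, K., Park, S. and Lee, J. (2025). Eigenstructure inference for high-dimensional covariance with generalized shrinkage inverse-Wishart prior. arXiv:2505.20668.

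Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.

Ledoit, O. and Wolf, M. (2015). Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. \emph{J. Multivariate Anal.} 139, 360--384.

Lee, K., Park, S., Kim, S. and Lee, J. (2024). Bayesian analysis of spiked covariance models: correcting eigenvalue bias and determining the number of spikes. arXiv:2412.10753.

Nam, K. (2020). Large deviations and localization of the microcanonical ensembles given by multiple constraints. \emph{Ann. Probab.} 48, 2525--2564.

Pastur, L. and Shcherbina, M. (2011). \emph{Eigenvalue Distribution of Large Random Matrices}. American Mathematical Society.

Sarkar, P., Khare, K. and Ghosh, M. (2023). Posterior consistency in multi-response regression models with non-informative priors for the error covariance matrix in growing dimensions. arXiv:2305.13743.

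Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 175--192.

Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \emph{Ann. Statist.} 45, 1342--1374.

Yang, R. and Berger, J. O. (1994). Estimation of a covariance matrix using the reference prior. \emph{Ann. Statist.} 22, 1195--1211.

Yekutieli, D., Xiang, D., Wallin, J. and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
\par\endgroup

\appendix
\section{Appendix}
Put $\beta=\sqrt{n/p}$, so that $n^2\beta^{2j-4}=p\iota_j$. Let $z_1,z_2,\ldots$ be independent $N(0,I_n)$ vectors. For a finite nonnegative vector $\tau$, define
\[
Y_\tau=\frac1n\sum_i\tau_i(z_iz_i^T-I_n),\qquad
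\psi_\tau(w)=\frac1n\sum_i\frac{\tau_i^2}{1-\tau_iw},\qquad
K_\tau(w)=\frac1w+w\psi_\tau(w).
\]
Under $P_\Lambda$, the matrix $G$ has the law of $\sum_i\lambda_iz_iz_i^T=(\tr\Lambda)I_n+\sqrt{np}\,Y_{\beta\lambda}$. We say that $\tau$ is \emph{$B$-bounded} if $\max_i\tau_i\le B$ and $\sum_i\tau_i^2\le Bn$. Throughout, $n$ is sufficiently large.

\subsection*{Asymptotic properties of the sample eigenvalues}

\begin{lemma}\label{lem:gauss}
Let $Z$ be a standard Gaussian matrix with $r$ rows, $D\ne0$ a diagonal matrix, and $t\ge0$. Put $\ell=\|D\|_F-(2\sqrt r+t)\|D\|$.
\begin{itemize}
\item[(a)] Each of the events $\{\sigma_1(ZD)>\|D\|_F+(\sqrt r+t)\|D\|\}$ and $\{\sigma_r(ZD)\le\ell\}$ has probability at most $e^{-t^2/2}$.
\item[(b)] For $j\le r/2+1$, we have $\Prob(\sigma_j(ZD)\le\ell)\le e^{-rt^2/4}$.
\end{itemize}
If $\tau$ is $B$-bounded, the following hold with constants depending only on $B$.
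\begin{itemize}
\item[(c)] $\Prob(\|Y_\tau\|>Ct)\le e^{-nt}$ for $t\ge1$.
\item[(d)] If $|f|\le1$, $f$ is $1$-Lipschitz and $\xi=n^{-1}\tr f(Y_\tau)$, then $\Prob(|\xi-\E\xi|>\varepsilon)\le Ce^{-cn^2\varepsilon^2}$ for $0<\varepsilon\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
The Chevet--Gordon inequalities (Gordon, 1985) state that, for a standard Gaussian vector $g$,
\[
\E|Dg|-\sqrt r\|D\|\le\E\sigma_r(ZD)\le\E\sigma_1(ZD)\le\E|Dg|+\sqrt r\|D\| .
\]
The Gaussian Poincar\'e inequality gives $\|D\|_F-\|D\|\le\E|Dg|\le\|D\|_F$. Gaussian concentration now gives (a). The average of $\sigma_j,\ldots,\sigma_r$ lies between $\sigma_r$ and $\sigma_j$. By Mirsky's inequality it is a $\sqrt{2/r}\|D\|$-Lipschitz function of $Z$, which gives (b). Part (c) follows from Bernstein's inequality for $u^TY_\tau u$ and a $1/4$-net of the sphere with at most $9^n$ points.

For (d), we have $|\nabla\xi|^2\le4n^{-4}\sum_i\tau_i^2|z_i|^2$. So $\xi$ is $C/n$-Lipschitz on the convex set $\{\sum_i\tau_i^2|z_i|^2\le4Bn^2\}$. The complement of this set has probability at most $e^{-cn^2}$. Compose $\xi$ with the projection onto the set and apply Gaussian concentration.
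\end{proof}

The next lemma uses the integration by parts method described by Pastur and Shcherbina (2011). Its constant does not depend on $p$.

\begin{lemma}\label{lem:MP}
Let $\tau$ be $B$-bounded, and let $z=x+iy$ with $|x|\le n$ and $n^{-1/2}\le y\le n$. Put $w=\E\,n^{-1}\tr(z-Y_\tau)^{-1}$. If $\max_i|\tau_iw|\le1/2$, then
\[
|K_\tau(w)-z|\le\frac{C|\im w|}{ny|w|},
\]
where $C$ depends only on $B$.
\end{lemma}

\begin{proof}
Put $R=(z-Y_\tau)^{-1}$, $s=n^{-1}\tr R$ and $q_i=n^{-1}z_i^TRz_i$. Gaussian integration by parts gives
\[
\E q_i=w+\tau_i\E[sq_i]+\tau_in^{-2}\E[z_i^TR^2z_i].
\]
Equivalently,
\[
(1-\tau_iw)(\E q_i-w)=\tau_i\big\{w^2+\E[(s-w)q_i]+n^{-2}\E[z_i^TR^2z_i]\big\}.
\]
Insert this into the expectation of the identity $zs-1=n^{-1}\sum_i\tau_i(q_i-s)$. With $A=n^{-1}\sum_i\tau_i^2(1-\tau_iw)^{-1}z_iz_i^T$, we obtain
\begin{equation}\label{eq:loop}
w\{z-K_\tau(w)\}=\E\big[(s-w)\,n^{-1}\tr(RA)\big]+n^{-2}\E\tr(R^2A).
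\end{equation}

Let $V=n^{-1}\sum_i\tau_i^2z_iz_i^T$, so that $\|A\|\le2\|V\|$. We have $n^{-1}\E\|R\|_F^2=|\im w|/y$, and this is at least $c/n^2$ by Lemma \ref{lem:gauss}(c). Also $n^{-1}\|R\|_F^2\le n$, and $\E[(1+\|V\|)^3;\|V\|>C]\le e^{-cn}$ by Lemma \ref{lem:gauss}(a). Hence
\begin{equation}\label{eq:ward}
n^{-1}\E\big[(1+\|V\|)^3\|R\|_F^2\big]\le C|\im w|/y .
\end{equation}
This bounds the last term of \eqref{eq:loop} by $C|\im w|/(ny)$. For the first term, we compute
\[
\nabla_{z_i}\tr R=\frac{2\tau_i}nR^2z_i,\qquad
\nabla_{z_i}\tr(RA)=\frac{2\tau_i}nRARz_i+\frac{2\tau_i^2}{n(1-\tau_iw)}Rz_i .
\]
Now $\sum_i\tau_i^2|Mz_i|^2\le n\|V\|\|M\|_F^2$ for any matrix $M$, and $\|R\|^2\le n$. So the squared gradients of $s$ and of $n^{-1}\tr(RA)$ are at most $Cn^{-2}(1+\|V\|)^3\|R\|_F^2$. By the Poincar\'e inequality and \eqref{eq:ward}, both variances are at most $C|\im w|/(ny)$. The Cauchy--Schwarz inequality completes the proof.
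\end{proof}

\begin{lemma}\label{lem:W2}
Fix $M\ge1$, let $\lambda,\tilde\lambda\in[1/M,M]^p$, and let $\beta$ be sufficiently small. Let $x_j$ and $\tilde x_j$ be the ordered eigenvalues of independent copies of $Y_{\beta\lambda}$ and $Y_{\beta\tilde\lambda}$. Then
\[
\E\sum_{j=1}^n(x_j-\tilde x_j)^2\le C(n\epsilon^2+\log n),\qquad
\epsilon=2M\sup_{|w|\le2M}|\psi_{\beta\lambda}(w)-\psi_{\beta\tilde\lambda}(w)| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the deterministic law.} For a probability measure $F$ on $[1/M,M]$, put
\[
\psi(w)=\int\frac{u^2}{1-\beta uw}\,dF(u),\qquad K(w)=\frac1w+w\psi(w).
\]
For $F=F_\Lambda$ these are $\psi_{\beta\lambda}$ and $K_{\beta\lambda}$. Up to a real shift of $z$, the equation $K(w)=z$ is the Mar\v cenko--Pastur equation. By Silverstein and Bai (1995), for $\im z>0$ it has a unique solution $w=g(z)$ with $\im w<0$, and $g(z)=\int(z-x)^{-1}d\rho(x)$ for a probability measure $\rho$.

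Taking imaginary parts in $K(g)=z$ gives $\int u^2|g|^2|1-\beta ug|^{-2}dF<1$. So $u|g|<1+\beta u|g|$ for some $u\ge1/M$, and therefore $|g|\le2M$.

Next, let $\chi(w)=-w^2K'(w)=1-\mu_2(F)w^2+e(w)$. The function $e$ is real on the real axis, and $|e|+|e'|\le C\beta$ on $|w|\le2M$. On this disc there are two cases. If $\mu_2(F)(\re w)^2\le1/2$, then $\re\chi\ge1/4$. Otherwise,
\[
|\im\chi|\ge\{2\mu_2(F)|\re w|-C\beta\}|\im w|\ge c|\im w| .
\]
Since $(1/g)'=1/\chi(g)$, both cases give
\begin{equation}\label{eq:stab}
|(1/g)'(z)|\le C/|\im g(z)| .
\end{equation}

\emph{Step 2: comparing two deterministic laws.} Let $g_t$ and $\rho_t$ correspond to $(1-t)F_\Lambda+tF_{\tilde\Lambda}$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(w)=w\{\psi_{\beta\tilde\lambda}(w)-\psi_{\beta\lambda}(w)\}$. Implicit differentiation gives $\partial_tg_t=-\partial_z\Phi(g_t)$. Fix $y>0$, and let
\[
N_t(x)=-\frac1\pi\int_{-\infty}^x\im g_t(u+iy)\,du .
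\]
Then $\partial_tN_t(x)=\pi^{-1}\im\Phi(g_t(x+iy))$. Since $\Phi$ is real on the real axis, $|\im\Phi(w)|\le\epsilon|\im w|$ for $|w|\le2M$. Thus $|\partial_tN_t|\le\epsilon\,\partial_xN_t$, which implies $N_0(x-\epsilon)\le N_1(x)\le N_0(x+\epsilon)$. Letting $y\to0$ shows that the quantiles of $\rho_0$ and $\rho_1$ differ by at most $\epsilon$. Hence $W_2(\rho_0,\rho_1)\le\epsilon$.

\emph{Step 3: the mean spectral distribution.} Let $\bar\rho_0$ and $\bar\rho_1$ be the mean spectral distributions of the two random matrices. Write $w(z)=\int(z-x)^{-1}d\bar\rho_0$ and $g=g_0$. Let $z=x+iy$ with $|x|\le n$ and $\eta\le y\le n$, where $\eta$ is a large multiple of $n^{-1/2}$.

Following Haagerup and Thorbj{\o}rnsen (2005), we view $w$ as an exact solution at a nearby point. If $|w|\le3M$, Lemma \ref{lem:MP} shows that $z'=K_{\beta\lambda}(w)$ satisfies $|z'-z|\le y/2$. Then $w=g(z')$ by uniqueness, so in fact $|w|\le2M$. As $|w|\le1$ for $y\ge1$, continuity in $y$ shows that this applies in the whole range.

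By Harnack's inequality, $|\im g|\ge c|\im g(z')|=c|\im w|$ on the segment from $z$ to $z'$. Combining \eqref{eq:stab} with Lemma \ref{lem:MP} gives $|1/w-1/g(z)|\le C/(ny|w|)$. Therefore
\[
|w(z)-g(z)|\le\frac{C|g(z)|}{ny}\le\frac{C\min(1,1/y)}{ny}.
\]
For $y>n$, both $w$ and $g$ equal $1/z+O(y^{-2})$. So $\int_\eta^\infty|w-g|(x+iy)\,dy\le C(\log n)/n$.

\emph{Step 4: smoothing.} Let $k_y(x)=y/\{\pi(x^2+y^2)\}$. The distribution function of $\rho_0*k_y$ at $x$ has $y$-derivative $-\pi^{-1}\re g(x+iy)$, and it tends to $1/2$ as $y\to\infty$. The same holds for $\bar\rho_0$ and $w$. Now
\[
\kappa(x)=2k_\eta(x)-k_{2\eta}(x)=\frac{6\eta^3}{\pi(x^2+\eta^2)(x^2+4\eta^2)}
\]
is a probability density with second moment $2\eta^2$. By Step 3, the distribution functions of $\bar\rho_0*\kappa$ and $\rho_0*\kappa$ differ by at most $C(\log n)/n$ on $[-n,n]$.

For a law $\nu$, let $\nu^\circ$ be the image of $\nu*\kappa$ under projection onto a large fixed interval. Then $W_2^2(\bar\rho_0^\circ,\rho_0^\circ)\le C(\log n)/n$. By Lemma \ref{lem:gauss}(c), $W_2(\bar\rho_0,\bar\rho_0^\circ)\le C\eta$. The same bounds hold with index $1$, and $W_2(\rho_0^\circ,\rho_1^\circ)\le\epsilon$ by Step 2. Hence
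\[
W_2^2(\bar\rho_0,\bar\rho_1)\le C\{\epsilon^2+(\log n)/n\}.
\]
Finally, $|\nabla x_j|^2\le4\|V\|/n$, with $V$ as in Lemma \ref{lem:MP}, so $\Var(x_j)\le C/n$. By convexity of $W_2^2$, the empirical law $\hat\rho$ of the $x_j$ satisfies $\E W_2^2(\hat\rho,\bar\rho_0)\le2n^{-1}\sum_j\Var(x_j)\le C/n$. The same holds for the $\tilde x_j$, and the triangle inequality proves the lemma.
\end{proof}

\begin{lemma}\label{lem:quant}
Assume A1 and A2. There are constants $B,\varepsilon_0,c,C$ with the following property. For any $\varepsilon=\varepsilon_n\in[n^{-1/2},\varepsilon_0]$, there is an event $T$ with $P_0(T)\to1$ such that every $\Lambda$ with $P_\Lambda(T)>Ce^{-cn^2\varepsilon^2}$ satisfies
\begin{equation}\label{eq:quant}
|\mathcal I^c|\le n\varepsilon,\qquad|\Delta_j|\le C^j\varepsilon\beta^{2-j}\quad\text{for all }j\ge1 .
\end{equation}
Here $\mathcal I=\{i:\beta\lambda_i\le B\}$ and $\Delta_j=p^{-1}\big(\sum_{i\in\mathcal I}\lambda_i^j-\sum_{i>k}\lambda_{0,i}^j\big)$.
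\end{lemma}

\begin{proof}
\emph{Step 1: the event.} Put
\[
\tau^0=(\beta\lambda_{0,i})_{i>k},\qquad \hat Y=\frac1{\sqrt{np}}\Big(G-\sum_{i>k}\lambda_{0,i}I_n\Big).
\]
By Lemma \ref{lem:gauss}(c), choose $C_1$ with $\Prob(\|Y_{\tau^0}\|>C_1)\to0$, and let $B=\max(16C_1,C_0)$. Choose $R_0\ge8B$ such that $\Prob(\|Y_\tau\|>R_0/4)\le e^{-n}$ for all $25B^2$-bounded $\tau$. Let $\phi$ be the projection onto $[-R_0/2,R_0/2]$, and define
\[
S(z,Y)=n^{-1}\tr\{z-\phi(Y)\}^{-1},\qquad u_0(z)=\E S(z,Y_{\tau^0}),
\]
\[
T=\Big\{\sigma_{k+1}(\hat Y)\le C_1,\quad\sup_{|z|=R_0}|S(z,\hat Y)-u_0(z)|\le\varepsilon\Big\}.
\]
By interlacing, a perturbation of $Y$ of rank $r$ changes $S(z,Y)$ by at most $Cr/n$ on $|z|=R_0$. Under $P_0$, the matrix $\hat Y-Y_{\tau^0}$ has rank at most $k$. So Lemma \ref{lem:gauss}(d) and a $1/n$-net of the circle give $P_0(T)\to1$.

\emph{Step 2: excluding large spectra.} Fix $\Lambda$ and put $\tau=(\beta\lambda_i)_{i\in\mathcal I}$. Suppose that $|\mathcal I^c|>n\varepsilon$ or $\sum_i\tau_i^2>25B^2n$. We show that $P_\Lambda(T)\le2e^{-cn^2\varepsilon}$.

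Split the matrix $(z_1,\ldots,z_p)$ into its first $\lfloor n/2\rfloor$ rows $Z_1$ and its remaining rows $Z_2$. The corresponding off-diagonal block of $\hat Y$ is $\beta Z_1\Lambda Z_2^T/n$. Let $r=\lfloor n\varepsilon/2\rfloor$, with $\varepsilon_0\le1/100$. Except with probability $e^{-crn}$,
\[
\sigma_r(\beta Z_1\Lambda)>B\sqrt n/4 .
\]
In the first case, this is Lemma \ref{lem:gauss}(b) with $t=\sqrt n/4$, applied to the transpose of $2r$ columns of $Z_1$ indexed by $\mathcal I^c$. In the second case, it is Lemma \ref{lem:gauss}(b) with $D=\diag(\tau)$ and $t=\sqrt n$.

Let $O$ contain the top $r$ right singular vectors of $Z_1\Lambda$. Given $Z_1$, the matrix $O^TZ_2^T$ is standard Gaussian with $r$ rows. By Lemma \ref{lem:gauss}(b), $\sigma_{k+1}(O^TZ_2^T)>\sqrt n/4$ except with probability $e^{-crn}$. The two bounds give $\sigma_{k+1}(\hat Y)>B/16\ge C_1$, so $T$ fails.

\emph{Step 3: reading off the moments.} We may now assume that $|\mathcal I^c|\le n\varepsilon$ and that $\tau$ is $25B^2$-bounded. Put $b=\Delta_1/\beta$ and $u(z)=\E S(z,Y_\tau+bI_n)$. Under $P_\Lambda$, the matrix $\hat Y-Y_\tau-bI_n$ has rank at most $n\varepsilon$. By Lemma \ref{lem:gauss}(d), the hypothesis on $P_\Lambda(T)$ forces
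\begin{equation}\label{eq:close}
\sup_{|z|=R_0}|u(z)-u_0(z)|\le C\varepsilon .
\end{equation}
Integrating $z(u-u_0)$ over the circle gives $|\E\,n^{-1}\tr\phi(Y_\tau+bI_n)|\le C\varepsilon$. This expectation is nondecreasing in $b$, and it equals $b+O(e^{-cn})$ for $|b|\le1$. Thus $|b|\le1$ if $\varepsilon_0$ is small.

Let $|z|=R_0$ and $\im z\ge n^{-1/2}$. Removing $\phi$ changes $u(z)$ and $u_0(z)$ by $O(e^{-cn})$. Both $|u(z)|$ and $|u_0(z)|$ lie in $[2/(3R_0),2/R_0]$. So Lemma \ref{lem:MP} applies, and it gives
\[
|K_\tau(u(z))+b-z|+|K_{\tau^0}(u_0(z))-z|\le Cn^{-1/2}.
\]
Consider the function
\[
D(w)=b+K_\tau(w)-K_{\tau^0}(w)=\sum_{j\ge1}\beta^{j-2}\Delta_jw^{j-1},
\]
which is analytic with a bounded derivative on $|w|\le3/R_0$. By \eqref{eq:close}, $|D(u_0(z))|\le C\varepsilon$ at these points $z$. Conjugation and Lipschitz continuity extend the bound to the whole circle. The maximum principle extends it to $|z|\ge R_0$, including $z=\infty$. Since $u_0(\infty)=0$, Rouch\'e's theorem shows that $u_0$ takes every value with $|w|\le1/(2R_0)$ in this region. So $|D|\le C\varepsilon$ on that disc, and Cauchy's estimates give \eqref{eq:quant}.
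\end{proof}

\subsection*{Proofs of the main results}

\subsubsection*{Proof of Lemma \ref{lem:moment}}
Suppose that $F_0$ has support $\{x_1,\ldots,x_r\}$ with $2r\le m$. Every $F\in\cM_m$ satisfies $\int\prod_l(x-x_l)^2dF\le0$. So $F$ is supported on these points, and its first $r-1$ moments determine the weights.

Now suppose that there are more than $m/2$ support points. Consider the convex cone of vectors $(\int x^jg\,dx)_{j=0}^m$, where $g$ is bounded and nonnegative on $[c_0/2,2C_0]$. The moment vector of $F_0$ is an interior point of this cone. If it were not, separation would give a nonzero polynomial $P$ of degree at most $m$, nonnegative on the interval, with $\int P\,dF_0\le0$. Every support point would then be a double zero of $P$, which is impossible. This gives the bounded density. Subtracting a small multiple of the moments of $e^{-x}\gamma(dx)$ first, we also obtain $\tilde F\in\cM_m$ with an everywhere positive density and $\KL(\tilde F\|\gamma)<\infty$.

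Compactness, lower semicontinuity and strict convexity give a unique minimizer. Put $f=dF_m^*/d\gamma$. The divergence of $(1-t)F_m^*+t\tilde F$ is at most
\[
(1-t)\KL(F_m^*\|\gamma)+t\KL(\tilde F\|\gamma)+\tilde F(f=0)\,t\log t .
\]
Letting $t\to0$ shows that $f>0$ almost everywhere. Let $g$ be bounded, compactly supported, and orthogonal to $1,x,\ldots,x^m$ in $L^2(F_m^*)$. Differentiating along $(1+tg)F_m^*$ gives $\int g\log f\,dF_m^*=0$. Hence $\log f$ is a polynomial of degree at most $m$, which is \eqref{eq:limit}. \qed

\subsubsection*{Proof of Lemma \ref{lem:KL}}
Put $v=1/(2M)$. A draw from $P_\Lambda$ is a draw from $P_{\Lambda-vI}$ plus independent $N(0,v)$ entries. By joint convexity,
\[
\KL(P_\Lambda\|P_{\tilde\Lambda})\le M\,\E\|X-\tilde X\|_F^2
\]
for any coupling of $X\sim P_{\Lambda-vI}$ and $\tilde X\sim P_{\tilde\Lambda-vI}$. Both laws are invariant under left and right rotations. So we may give $X$ and $\tilde X$ the same singular vectors and independent singular values $\sigma_j$ and $\tilde\sigma_j$.

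Let $d_j$ be the difference between the $j$-th moments of the two shifted spectra. These spectra lie in $[1/(2M),2M]$. Lemma \ref{lem:gauss}(a) gives $\Prob(\sigma_n^2<cp)\le e^{-cp}$, and we always have
\[
(\sigma_j-\tilde\sigma_j)^2\le(\sigma_j^2-\tilde\sigma_j^2)^2/(cp)+cp\,1\{\sigma_n^2<cp\}.
\]
In the notation of Lemma \ref{lem:W2} for the shifted spectra, $\sigma_j^2-\tilde\sigma_j^2=pd_1+\sqrt{np}\,(x_j-\tilde x_j)$. Therefore
\[
\E\sum_j(\sigma_j-\tilde\sigma_j)^2\le C(npd_1^2+n^2\epsilon^2+n\log n).
\]
The expansion $\psi(w)=\sum_{j\ge2}\mu_j(F)(\beta w)^{j-2}$ gives $\epsilon\le C(\sum_{j=2}^m\beta^{j-2}|d_j|+\beta^{m-1})$. So the right side is at most $Cp(\sum_{j\le m}\iota_jd_j^2+\iota_{m+1})+Cn\log n$. Finally, $d_j$ is a fixed linear combination of the original moment differences of order at most $j$, and $\iota_j$ decreases in $j$. \qed

\subsubsection*{Proof of Lemma \ref{lem:test}}
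Let $m\ge2$. Apply Lemma \ref{lem:quant} with $\varepsilon=\zeta\beta^{m-2}$ for a small fixed $\zeta$. Then $n^2\varepsilon^2=\zeta^2p\iota_m$, which exceeds $n$. If \eqref{eq:quant} holds, we can remove mass at most $\zeta$ from $F_\Lambda$ so that its first $m$ moments are within $C\zeta$ of those of $F_0$. Any sequence of such measures with $\zeta\to0$ is tight. Its limit points lie in $\cM_m$, by uniform integrability and Fatou's lemma. So for $\zeta$ small enough, \eqref{eq:quant} implies $F_\Lambda\in\cN$.

Let $m=1$. The same compactness argument gives $M$ and $\zeta>0$ such that $\int\min(x,M)\,dF\ge\mu_1(F_0)+2\zeta$ whenever $F\notin\cN$. Take
\[
T_n=\{\sigma_{k+1}(X)^2\le(\mu_1(F_0)+\zeta)p\}.
\]
Lemma \ref{lem:gauss}(a) gives $P_0(T_n)\to1$. Lemma \ref{lem:gauss}(b), with $D=\min(\Lambda,M)^{1/2}$ and $t$ of order $\sqrt p$, gives $P_\Lambda(T_n)\le e^{-cnp}$. \qed

\subsubsection*{Proof of Theorem \ref{thm:limit}}
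Let $F_{0,n}$ be the empirical law of $(\lambda_{0,i})_{i>k}$. For a law $\nu$ on $[1/M,M]$, let $Q_\nu$ be the product measure under which $\lambda_i$ is uniform on $[\lambda_{0,i},2\lambda_{0,i}]$ for $i\le k$ and has law $\nu$ for $i>k$. Whenever $n/p\to0$,
\begin{align}
\KL(Q_\nu\|\Pi)&\le p\KL(\nu\|\gamma)+C\log p,\label{eq:Q1}\\
\int\KL(P_0\|P_\Lambda)\,dQ_\nu&\le Cp\Big[\sum_{j\le m}\iota_j\{\mu_j(\nu)-\mu_j(F_{0,n})\}^2+\iota_{m+1}\Big]+Cn\log n .\label{eq:Q2}
\end{align}
The first bound follows from A2 and the polynomial tail of $\gamma$. For the second, averaging over rotations of only the last $p-k$ coordinates can only increase the divergence. The first $k$ coordinates then contribute at most $nk$, and Lemma \ref{lem:KL} applies to the rest. The empirical moments have variance $O(1/p)$, which contributes $O(n)$.

We also use the following way of adjusting moments. Let $\nu_1$ be a nonzero finite measure with a density and compact support. Its moment matrix of order $m$ is positive definite. So for each $v\in\mathbb R^{m+1}$ there is a polynomial $q$ with
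\begin{equation}\label{eq:adjust}
\int x^jq\,d\nu_1=v_j\quad(0\le j\le m),\qquad|q|\le C|v|\ \text{ on the support of }\nu_1 .
\end{equation}

\emph{Lower bound.} The hypotheses imply $n\le p^{m/(m+1)}$, so $n\log n=o(p)$. Let $O$ be open, and let $F\in O\cap\cM_m$ satisfy $\KL(F\|\gamma)<\infty$. Let $\nu_1$ be the restriction of $F$ to a compact subinterval of $(0,\infty)$ with positive mass. Put $D=\mu_m(F_0)-\mu_m(F)\ge0$. For large $N$, define
\[
\nu_{N,n}(dx)=1_{[1/N,N]}(x)F(dx)+DN^{-m}1_{(N,N+1]}(x)\,dx+q(x)\nu_1(dx),
\]
where $q$ is chosen by \eqref{eq:adjust} so that the moments of order $0,\ldots,m$ equal those of $F_{0,n}$. As $N\to\infty$, the moments of the sum of the first two terms converge to those of $F_0$. Hence $q\to0$ uniformly as $n\to\infty$ and then $N\to\infty$. In this limit, $\nu_{N,n}$ is a probability measure that tends to $F$ in total variation. The second term contributes $O(N^{-m}\log N)$ to the divergence, so $\KL(\nu_{N,n}\|\gamma)\to\KL(F\|\gamma)$.

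Fix $N$ large, and put $Q=Q_{\nu_{N,n}}$ and $E=\{F_\Lambda\in O\}$. The law of large numbers gives $Q(E)\to1$. Also
\[
\KL(Q(\cdot\mid E)\|\Pi)\le\{\KL(Q\|\Pi)+1\}/Q(E)-\log Q(E).
\]
The right side of \eqref{eq:Q2} is $o(p)$. Apply \eqref{eq:lower} to $Q(\cdot\mid E)$, and then optimize over $N$ and $F$. For every $t>\inf_{O\cap\cM_m}\KL(\cdot\|\gamma)$, we get
\begin{equation}\label{eq:LB}
P_0\{L(F_\Lambda\in O)\ge e^{-tp}\}\to1 .
\end{equation}

\emph{Upper bound.} Let $A$ be closed and $s<\inf_{A\cap\cM_m}\KL(\cdot\|\gamma)$. The level sets of $\KL(\cdot\|\gamma)$ are compact. So some open $\cN\supset\cM_m$ satisfies $s<\inf_{A\cap\bar\cN}\KL(\cdot\|\gamma)$. By \eqref{eq:upper} and Lemma \ref{lem:test},
\[
\E_0[1_{T_n}L(F_\Lambda\in A)]\le\Pi(F_\Lambda\in A\cap\bar\cN)+e^{-cp\iota_m}.
\]
Sanov's theorem (Dembo and Zeitouni, 1998, Theorem 6.2.10) states that, for closed $A'$, $\limsup p^{-1}\log\Pi(F_\Lambda\in A')\le-\inf_{A'}\KL(\cdot\|\gamma)$. So the right side is $o(e^{-sp})$, and Markov's inequality gives
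\begin{equation}\label{eq:UB}
P_0\{L(F_\Lambda\in A)\le e^{-sp}\}\to1 .
\end{equation}

Applying \eqref{eq:LB} and \eqref{eq:UB} to the whole space shows that $p^{-1}\log L\to-\KL(F_m^*\|\gamma)$ in probability. Dividing by $L$ gives the two posterior bounds. Concentration follows, because $J$ has compact level sets and vanishes only at $F_m^*$. \qed

\subsubsection*{Proof of Theorem \ref{thm:rate}}
Since $d\le2$, we may assume $n\ge p^{3/4}$. Let $Q$ be the product of the uniform laws on $[\lambda_{0,i},(1+1/p)\lambda_{0,i}]$. Then $\KL(Q\|\Pi)\le Cp\log p$, and $\KL(P_0\|P_\Lambda)\le1$ on the support of $Q$. By \eqref{eq:lower}, $L\ge e^{-Cp\log p}$ with probability tending to one. Apply Lemma \ref{lem:quant} with $\varepsilon=p^{-1/5}$, so that $n^2\varepsilon^2\ge p^{11/10}$. By \eqref{eq:upper}, the posterior concentrates on those $\Lambda$ that satisfy \eqref{eq:quant}.

We pass from moments to $d$ by polynomial approximation, as in Kong and Valiant (2017), while allowing unbounded support. Let $F$ and $\tilde F$ put mass $1/p$ at each $\lambda_i$ with $i\in\mathcal I$ and at each $\lambda_{0,i}$ with $i>k$, respectively. They are obtained from $F_\Lambda$ and $F_{\Sigma_0}$ by removing mass at most $\varepsilon$.

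Let $|f|\le1$ be $1$-Lipschitz, extended evenly, and let $N\ge1$. By Jackson's theorem, there is a polynomial $P(x)=\sum_{j\le N}b_j\{x/(6C_0)\}^j$ with $|f-P|\le C/N$ on $[-6C_0,6C_0]$. Its Chebyshev coefficients are bounded, so $\sum_j|b_j|\le C3^N$. It follows that
\[
|f(x)-P(x)|\le C/N+C\{x/(2C_0)\}^N\qquad\text{for all }x\ge0 .
\]
We have $\int\{x/(2C_0)\}^Nd\tilde F\le2^{-N}$. Using \eqref{eq:quant} for $P$ and for $x^N$, we obtain
\[
\Big|\int f\,d(F-\tilde F)\Big|\le C/N+\varepsilon(C_2/\beta)^N
\]
for a constant $C_2\ge2$. Take $N=\lfloor\log p/\{10\log(C_2/\beta)\}\rfloor$. If $N\ge1$, the bound is at most $C/N+p^{-1/10}$, which is of the stated order. If $N=0$, the claim follows from $d\le2$. \qed

\subsubsection*{Proof of Theorem \ref{thm:iff}}
(i) By Lemma \ref{lem:moment}, there is a law $\nu_1$ with a bounded density on $[c_0/2,2C_0]$ and the same first $2r-1$ moments as $F_0$. Fix $t\in(0,1)$, and put
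\[
\nu_n=(1-t)\,F_0*\mathrm{Unif}[0,\eta]+(t+q)\nu_1 .
\]
Here $q$ is chosen by \eqref{eq:adjust} so that the moments of order $0,\ldots,2r-1$ equal those of $F_{0,n}$. For a small fixed $\eta\le t$ and large $n$, we have $|q|\le t$. Then $\nu_n$ is a probability measure, $\KL(\nu_n\|\gamma)$ is bounded in $n$, and $|\mu_{2r}(\nu_n)-\mu_{2r}(F_{0,n})|\le Ct$. By \eqref{eq:Q1} and \eqref{eq:Q2} with $m=2r$,
\begin{equation}\label{eq:atoms}
\KL(Q_{\nu_n}\|\Pi)=O(p),\qquad
\int\KL(P_0\|P_\Lambda)\,dQ_{\nu_n}\le C\{t^2+o(1)\}p\iota_{2r}+Cn\log n ,
\end{equation}
where $C$ does not depend on $t$.

Suppose that $\iota_{2r}\to\infty$. Then $p\iota_{2r}/n=\iota_{2r-1}\ge n^{1/(2r-1)}$, so $n\log n=o(p\iota_{2r})$. As $t$ is arbitrary, \eqref{eq:lower} and \eqref{eq:atoms} give $\log L\ge-o_p(p\iota_{2r})$. Since $\cM_{2r}=\{F_0\}$, consistency follows from \eqref{eq:upper} and Lemma \ref{lem:test}.

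Suppose instead that $\iota_{2r}$ is bounded along a subsequence. Along it $n\log n=o(p)$, so for some constant $C_3$ we have $L\ge e^{-C_3p}$ with probability at least $1/2$. Since $\KL(F_0\|\gamma)=\infty$, Sanov's theorem gives a neighborhood of $F_0$ with prior mass at most $e^{-(C_3+2)p}$. By \eqref{eq:upper} and Markov's inequality, its posterior mass is at most $e^{-p}$ with probability at least $1/2-o(1)$. So the posterior is not consistent.

(ii) Sufficiency follows from Theorem \ref{thm:rate}. Conversely, part (i) requires $\iota_{2r}\to\infty$ for every $r$, and this implies $\log n/\log p\to1$. \qed

\subsubsection*{Proof of Theorem \ref{thm:spurious}}
Put $\mu=\mu_1(\gamma)$ and $\zeta=\{\mu_1(F_0)-\mu\}/4$. By Lemma \ref{lem:gauss}(a) and Markov's inequality, the event
\[
T=\{\sigma_n(G)\ge(\mu+3\zeta)p,\quad\tr G\le p^{C_0+3}\}
\]
satisfies $P_0(T)\to1$.

\emph{Step 1: $L\ge p^{-Cn^2}$ on $T$.} The quantity $L$ is the ratio of the densities of $G$ under the prior predictive law and under $P_0$. Under the former, write $G=G_1+G_2$, where $G_1$ is the sum of the first $n+1$ terms $\lambda_iz_iz_i^T$. The map $A\mapsto AA^T$ sends Lebesgue measure on $\mathbb R^{n\times(n+1)}$ to a constant multiple $v_n$ of Lebesgue measure on the positive definite cone.

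Restricting $\lambda_i$ to $[p^{C_0+3},2p^{C_0+3}]$ shows that $\sqrt{\lambda_i}z_i$ has density at least $p^{-Cn}$ on $\{|y|^2\le p^{C_0+3}\}$. So $G_1$ has density at least $v_np^{-Cn^2}$ on the positive definite matrices with trace at most $p^{C_0+3}$.

For a small fixed $\zeta'$, Markov's inequality shows that all remaining $\lambda_i$ are at most $\zeta'p/n$ with probability at least $e^{-Cn}$. Given this, their sum is at most $(\mu+\zeta)p$ with probability at least $\zeta/(\mu+\zeta)$. Lemma \ref{lem:gauss}(a) then gives $\Prob(\|G_2\|\le(\mu+2\zeta)p)\ge e^{-Cn}$. For such $G_2$ and for $G$ in $T$, the matrix $G-G_2$ is positive definite. Hence the predictive density is at least $v_np^{-Cn^2}$ on $T$.

Under $P_0$, separate $n+1$ bulk terms in the same way. This bounds the density of $G$ by $v_n(2\pi c_0)^{-n(n+1)/2}$, and the claim follows.

\emph{Step 2: spectra with few large eigenvalues.} Let $s=c_*p/n^2$, where $c_*$ will be chosen small. For large $n$ we have $\log s\ge c\log p$, with $c$ depending only on $\epsilon$. Define
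\[
A_1=\Big\{\sum_i\lambda_i1\{\lambda_i\le s\}>(\mu+\zeta)p\Big\},\qquad
A_2=\big\{\#\{i:\lambda_i>s\}<n/2\big\}\setminus A_1 .
\]
Choose $0<\alpha<\min(1,a-2)$ and put $t=\alpha\log s/(2s)$. We have $e^u\le1+u+u^{1+\alpha}e^u$ for $u\ge0$, and $\mu_{1+\alpha}(\gamma)<\infty$. Hence, for $\lambda\sim\gamma$,
\[
\E\exp(t\lambda1\{\lambda\le s\})\le1+t\mu+Ct^{1+\alpha}s^{\alpha/2}=1+t\mu+o(t).
\]
Chernoff's bound gives $\Pi(A_1)\le e^{-\zeta tp/2}\le p^{-cn^2/c_*}$.

Let $\Lambda\in A_2$. Given the $z_i$ with $\lambda_i>s$, choose a subspace of $\mathbb R^n$ of dimension $r=\lceil n/2\rceil$ that is orthogonal to all of them. The trace of $G$ on this subspace has the law of $\|ZD\|_F^2$, where $Z$ has $r$ rows, $\|D\|^2\le s$ and $\|D\|_F^2\le(\mu+\zeta)p$. On $T$, this trace is at least $r(\mu+3\zeta)p$. Gaussian concentration gives $P_\Lambda(T)\le e^{-crp/s}\le e^{-cn^3}$.

By \eqref{eq:upper} and Step 1,
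\[
\E_0[1_T\,\Pi(A_1\cup A_2\mid X)]\le p^{Cn^2}\big(p^{-cn^2/c_*}+e^{-cn^3}\big).
\]
This tends to zero for small $c_*$, since $\log p=o(n)$. \qed

\end{document}
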